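# Beating Resolution with Backtracking Search and Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

Backtracking algorithms for #SAT keep the subformulas they have solved in a cache. On an unsatisfiable input a run of such an algorithm is a refutation, and one might expect it to be a resolution refutation in disguise. We show that this is false for the algorithms of Bacchus, Dalmao, and Pitassi, and we determine which of their features are responsible. We construct formulas that component caching solves in polynomial time with a fixed variable ordering, but that require refutations of exponential size in resolution, Res($k$), polynomial calculus, and cutting planes. Caching without components also solves them in polynomial time if the ordering is dynamic.

One of these two features is necessary. With a fixed ordering and no components, every run can be converted into a resolution refutation of quasipolynomial size. Even in that case a superpolynomial gap remains.

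## 1. Introduction

Bacchus, Dalmao, and Pitassi (2009) showed that adding a cache to DPLL makes it competitive with the best exact algorithms for #SAT and Bayesian inference. Their algorithm #DPLL-SimpleCache remembers whole reduced formulas, and #DPLL-Cache remembers connected components. They describe two ways of identifying a cached subproblem. In their Section 3.2 the key is the reduced formula itself. In their Section 3.3 the key lists the original functions of the subproblem and the assignments that reduced them. We call these *formula keys* and *named keys*. Their width bounds hold for both.

With named keys, a run on an unsatisfiable formula translates directly into resolution. With formula keys the translation breaks down, because the same reduced clause can come from different input clauses on different branches. Can this kind of cache hit accomplish something that resolution cannot? If so, does the advantage come from the cache alone, or does it need components or a dynamic variable ordering?

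We answer both questions. The table shows how much larger the smallest resolution refutation can be than the running time of the search with formula keys.

| | Static ordering | Dynamic ordering |
|---|---|---|
| #DPLL-SimpleCache | superpolynomial, but at most quasipolynomial | exponential |
| #DPLL-Cache | exponential | exponential |

The exponential gaps also hold against Res($k$) for every fixed $k$, against polynomial calculus over every field, and against cutting planes.

The closest earlier work is by Beame, Impagliazzo, Pitassi, and Segerlind (2010), who introduced the study of formula caching as a proof system. They obtained an exponential separation from Res($k$) for a strengthened scheme, $\mathrm{FC}^{W}_{\mathit{reason}}$, which searches the cache for subformulas and returns a reason for each failure. We obtain a separation using only exact lookups. To our knowledge, no superpolynomial separation from resolution was known in this setting. We follow their plan of substituting into an ordering principle. The new ingredient is an encoding under which an exact cache forgets irrelevant information.

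The paper is organized as follows. Section 2 reviews the algorithms and proof systems. Section 3 gives the exponential separation, and Section 4 treats simple caching with a static ordering. Section 5 draws consequences for model counters, and Section 6 lists some open problems. All proofs are in the appendix.

## 2. Background

A clause is a set of literals, and a formula is a set of clauses. In particular, duplicate clauses are merged. For a partial assignment $\rho$, the reduced formula $\phi|_\rho$ is obtained by deleting satisfied clauses and falsified literals. We write $[n]=\{1,\dots,n\}$, and logarithms are to base 2.

### 2.1 DPLL with Caching

The *value* of a formula is the fraction of assignments that satisfy it. A formula is *known* if it is in the cache, has no clauses, or contains the empty clause.

**#DPLL-SimpleCache** returns at once on a known formula. On any other formula $\psi$ it *branches* on a variable $x$ of $\psi$, solves $\psi|_{x=0}$ and $\psi|_{x=1}$, and caches the value of $\psi$.

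**#DPLL-Cache** works on a list of connected components. It returns if all of them are known, or if one is known to have value 0. Otherwise it removes the known components and branches on a variable $x$ of a remaining component $\psi$. For $b=0,1$ it recurses with $\psi$ replaced by the components of $\psi|_{x=b}$, and then it caches the value of $\psi$. If another component on the list is found to have value 0 before $\psi$ is solved, the call just returns 0.

Under a **static ordering** $\pi$, these algorithms always branch on the $\pi$-first variable that occurs in the current formula or in the remaining components. They are then deterministic. Under a **dynamic ordering** the choice is free. The running time is polynomial in the input size and the number of branchings. Unless stated otherwise, the cache uses formula keys.

### 2.2 Proof Systems

We compare the algorithms with four standard refutation systems.

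- *Resolution* operates on clauses. The *width* of a refutation is the size of its largest clause. Clause learning solvers produce resolution refutations (Beame, Kautz, & Sabharwal, 2004).
- *Res($k$)* operates on $k$-DNF formulas.
- *Polynomial calculus with resolution* (PCR) operates on multilinear polynomials, with one formal variable for each literal. Its size measure is the number of monomials. A resolution refutation of width $w$ gives a PCR refutation of degree at most $w+1$.
- *Cutting planes* operates on integer linear inequalities.

All four systems are closed under partial assignments.

**Definition 1** (**Graph ordering principle**) Let $\Gamma$ be a graph on $[n]$, and let $\Gamma(p)$ be the set of neighbors of $p$. The formula $GOP(\Gamma)$ has variables $x_{ij}$ for $i<j$, and $x_{ji}$ denotes $\neg x_{ij}$. Its clauses are
$$(\neg x_{ij}\vee\neg x_{jl}\vee x_{il})\ \text{ for distinct } i,j,l, \qquad\qquad \bigvee_{j\in\Gamma(p)}\neg x_{pj}\ \text{ for } p\in[n].$$

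Reading $x_{ij}$ as "$i$ precedes $j$", the formula describes a linear order in which no vertex precedes all of its neighbors.

**Lemma 1 (Galesi & Lauria, 2010)** There are a constant $d\ge3$ and an infinite family of $n$-vertex graphs $\Gamma$ of degree at most $d$ such that, over any field, every PCR refutation of $GOP(\Gamma)$ has degree $\Omega(n)$.

### 2.3 Named Keys

For a CNF input, the named key of a component consists of its variables and the input clauses that reduce to its clauses.

**Example 1** The assignments $(x,y)=(1,0)$, $(0,1)$ and $(1,1)$ all reduce $\{(\neg x\vee z),(\neg y\vee z)\}$ to $\{(z)\}$. They produce one formula key and three named keys.

Bacchus et al. (2009) also consider RC-Cache$^+$ and AND/OR-Cache$^+$, which key a subproblem by its place in a fixed decomposition and its context, and DDP, which has no cache. We assume that any unit propagation in these algorithms is confined to the subproblem being solved. The next lemma is a version of the folklore translation from branching programs to resolution (see Capelli, 2019).

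**Lemma 2** If #DPLL-Cache with named keys, RC-Cache$^+$, AND/OR-Cache$^+$, or DDP solves an unsatisfiable formula $\phi$ in time $T$, then $\phi$ has a resolution refutation of size polynomial in $T$ and the size of $\phi$.

## 3. Using Caching to Beat Resolution

We first build formulas that are easy for caching but require large resolution width. We then apply a substitution that turns width into size and costs the cache very little. Two notions will be used to bound running times.

**Definition 2** (**Catalog**) Fix a formula $\phi$ and an ordering $\pi$. A **prefix** is an assignment to an initial segment of $\pi$ that falsifies no clause of $\phi$. A **catalog** is a set $\mathcal C$ of formulas such that, for every prefix $\rho$, the formula $\phi|_\rho$ is a union of variable-disjoint members of $\mathcal C$.

**Definition 3** (**Closed family**) A **closed family** for $\phi$ is a set $\mathcal R$ of formulas containing $\phi$, together with a variable $x(\psi)$ occurring in each $\psi\in\mathcal R$. For each $b\in\{0,1\}$, the formula $\psi|_{x(\psi)=b}$ must belong to $\mathcal R$ or contain the empty clause.

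**Lemma 3** Let $\phi$ have $N$ variables.

(a) If $\mathcal C$ is a catalog for $\phi$ and $\pi$, then #DPLL-Cache with the static ordering $\pi$ branches at most $N^2|\mathcal C|$ times.

(b) If $\mathcal R$ is a closed family for $\phi$, then #DPLL-SimpleCache has an execution that branches at most $|\mathcal R|$ times.

### 3.1 The Formulas

The ordering principle has short resolution refutations (Stålmarck, 1996). The idea is to scan the vertices while remembering only the least vertex so far and the comparisons showing that it is least. An exact cache cannot discard the other comparisons, since each one leaves a trace in the reduced formula. We therefore make a fresh copy of the variables for each step of the scan. Consecutive copies are joined by wires, and a wire breaks when the information it carries is no longer needed.

Fix a graph $\Gamma$ from Lemma 1. For each **round** $t\in[n]$ we introduce **data variables** $a^t_{ij}$ for $1\le i<j\le n$ and **guard variables** $g^t_{ij}$ for $1\le i<j\le t$. As before, exchanging the subscripts negates a variable.

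Each round has a set of **rules**. A rule has premises, at most one conclusion, and an **owner**. For $t<n$, put $e=t+1$. For every $p\in[t]$, and for $c$ standing for either $a^{t+1}$ or $g^{t+1}$, round $t$ has the following rules with owner $p$:

- (R1) $a^t_{pj}\Rightarrow c_{pj}$, for $j\in[e]\setminus\{p\}$;
- (R2) $a^t_{ep}\Rightarrow c_{ep}$;
- (R3) $a^t_{ep},\ a^t_{pj}\Rightarrow c_{ej}$, for $j\in[t]\setminus\{p\}$.

Round $n$ has one rule for each owner $p\in[n]$:

- (R4) the premises are $a^n_{pj}$ for $j\in\Gamma(p)$, and there is no conclusion.

**Definition 4** (**The formula $\Psi_n$**) Consider a rule of round $t$ with owner $p$. Each of its premises $\ell$ gets its own **wire**, which consists of new variables $w_0,\dots,w_t$ and the following clauses.

1. The **entry clause** is $(\neg\ell\vee w_0)$.
2. **Link** $p$ is the clause $(\neg w_{p-1}\vee w_p)$.
3. For $s\in[t]\setminus\{p\}$, **link** $s$ consists of the clauses $(\neg g^t_{is}\vee\neg w_{s-1}\vee w_s)$ for $i\in[t]\setminus\{s\}$.

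The rule also has an **exit clause**, which contains $\neg w_t$ for each of its wires, together with its conclusion if it has one. The formula $\Psi_n$ consists of all these clauses.

The formula has $O(n^4)$ variables and $O(n^5)$ clauses, each of width at most $d$. We call $(\neg w_{s-1}\vee w_s)$ the **plain clause** of link $s$.

Identifying all the copies gives back the ordering principle, so $\Psi_n$ inherits its hardness.

**Lemma 4** Refuting $\Psi_n$ requires PCR degree $\Omega(n)$ over any field, and resolution width $\Omega(n)$.

### 3.2 The Variable Ordering

The ordering $\pi$ is built in three steps.

1. For $t=1,\dots,n$, list the guards $g^t_{ij}$ with $i<j$, sorted by $j$ and then by $i$, followed by the data variables of round $t$.
2. Immediately before each listed variable $y$, insert the wires of all rules with conclusion $y$ or $\neg y$.
3. Append the wires of the rules of round $n$.

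Wires are listed rule by rule and wire by wire, each in the order $w_0,\dots,w_t$.

A prefix determines a sequence of **leaders**, for as long as the required variables are assigned. We set $v_1=1$. We set $v_{t+1}=v_t$ if $a^t_{v_t,t+1}$ is true, and $v_{t+1}=t+1$ if it is false.

**Lemma 5** If a prefix assigns $a^t_{v_tj}$ or $g^t_{v_tj}$, where $j\in[t]\setminus\{v_t\}$, then it makes that literal true. Moreover, $\Psi_n$ is unsatisfiable.

Once the guards of round $t$ are assigned, every link $s\ne v_t$ has therefore become its plain clause. It does not matter how many guards produced that clause, and this is where formula keys are used. Link $v_t$ has disappeared from every wire that the leader does not own.

**Example 2** Let $t=4$ and $v_4=3$. A wire with owner 3 becomes the chain of implications $\ell\to w_0\to w_1\to w_2\to w_3\to w_4$. A wire with any other owner falls into the two pieces
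$$\ell\to w_0\to w_1\to w_2 \qquad\text{and}\qquad w_3\to w_4 .$$
When $\ell$ is assigned, only the first piece records its value.

Component caching splits off the first piece. Simple caching can instead assign that piece immediately, which takes a dynamic ordering because its length depends on the leader. In both cases the rest of the formula remembers only $O(\log n)$ bits of the history.

**Lemma 6** The formula $\Psi_n$ has a catalog of size $O(n^6)$ for $\pi$. It also has a closed family of size $n^{O(1)}$.

### 3.3 From Width to Size

We use the indexing substitution of Raz and McKenzie (1999).

**Definition 5** Let $m\ge2$ be a power of two. The formula $\phi^{(m)}$ has a **block** for each variable $x$ of $\phi$. The block consists of $\log m$ **selector bits**, which encode an address $s_x\in[m]$, followed by **table bits** $y_{x,1},\dots,y_{x,m}$. A clause with literals $\ell_1,\dots,\ell_k$ on the variables $x_1,\dots,x_k$ is replaced by the clauses
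$$\bigvee_{i=1}^k\big([s_{x_i}\ne u_i]\vee \ell_i^{u_i}\big),\qquad (u_1,\dots,u_k)\in[m]^k .$$
Here $[s_x\ne u]$ is the clause on the selector bits that excludes address $u$, and $\ell_i^{u}$ is $y_{x_i,u}$ with the sign of $\ell_i$. An ordering of the variables of $\phi$ extends block by block.

The important property is that the address leaves no trace once the addressed bit has been read:
$$\phi^{(m)}\big|_{s_x=u,\ y_{x,u}=b}=(\phi|_{x=b})^{(m)}. \tag{1}$$
Indeed, $s_x=u$ satisfies all clauses that use another address for $x$, and in the remaining clauses $y_{x,u}$ plays the role of $x$.

**Lemma 7** Passing from $\phi$ to $\phi^{(m)}$ increases each of the following by a factor of at most $2m+1$: the minimum size of a catalog, the number of distinct reductions by prefixes, and the minimum size of a closed family.

We can now state the main result.

**Theorem 1** Let $m\ge2$ be a power of two. The formula $\Psi_n^{(m)}$ is unsatisfiable, has size $(nm)^{O(1)}$, and has the following properties.

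(a) #DPLL-Cache solves it in time $(nm)^{O(1)}$ with the static ordering obtained from $\pi$.

(b) #DPLL-SimpleCache solves it in time $(nm)^{O(1)}$ with a dynamic ordering.

(c) It requires size $2^{\Omega(n)}$ in resolution, and in PCR over any field.

(d) For each fixed $k$, it requires size $2^{\Omega(n)}$ in Res($k$) if $m\ge2^{k+1}$.

(e) It requires size $2^{\Omega(n)}$ in cutting planes if $m\ge n^{c_0}$, where $c_0$ is an absolute constant.

Taking $m=2$ gives formulas of constant width with $M=O(n^5)$ clauses that need resolution size $2^{\Omega(M^{1/5})}$. Taking $m$ to be a large enough polynomial in $n$ gives one family that is hard for all the systems.

## 4. Simple Caching with a Static Ordering

Theorem 1 uses either components or a dynamic ordering. The next result shows that an exponential separation from resolution cannot do without both.

**Theorem 2** Let $\phi$ be an unsatisfiable formula with $N$ variables and $M$ clauses of width at most $k$. Suppose that #DPLL-SimpleCache with a static ordering solves $\phi$ with $T\ge1$ branchings. Put
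$$q=(\lfloor\log T\rfloor+1)\lceil\log N\rceil+1 .$$
Then $\phi$ has a resolution refutation of width at most $kq$ and size at most $(MN^2+2N+1)^q$.

The size bound does not depend on $k$. The proof splits the ordering at its midpoint, in the manner of Savitch (1970). At most $T$ reduced formulas can occur at the midpoint, and we narrow them down with the halving method of online learning (see Littlestone, 1988). Each halving is paid for by remembering part of one input clause.

The simulation cannot be made polynomial.

**Theorem 3** There is an infinite family of unsatisfiable formulas of size $L$ that #DPLL-SimpleCache with a static ordering solves in time $L^{O(1)}$, and that require resolution size $L^{\Omega(\log L)}$.

## 5. Impact on Practice

Keys made from variable and clause indices are more compact than formula keys, and are used for that reason (Thurley, 2006). Lemma 2 and Theorem 1 show that this economy can be very expensive.

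**Corollary 1** #DPLL-Cache with formula keys and a static ordering solves $\Psi_n^{(2)}$ in polynomial time. With named keys it needs time $2^{\Omega(n)}$ under every dynamic ordering. The same lower bound holds for RC-Cache$^+$, AND/OR-Cache$^+$, and DDP.

As a by-product, this answers the question of Bacchus et al. (2009, Section 4) of whether #DPLL-Cache can be superpolynomially faster than these three algorithms.

Theorem 1 also bears on the design of certificates for model counters (Capelli, 2019; Beyersdorff, Hoffmann, & Kasche, 2026). Suppose that, on unsatisfiable inputs, a certificate format is polynomially simulated by one of the four systems of Section 2.2. Then it cannot certify all runs of #DPLL-Cache with polynomial overhead, even under a static ordering.

These are worst-case statements about constructed formulas, and the upper bounds in Theorem 1 rely on duplicate clauses being merged. We have not measured how often the effect occurs in applications.

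## 6. Final Remarks

A cache with formula keys can be exponentially more efficient than resolution when it is combined with either components or a dynamic ordering. Without them its advantage is at most quasipolynomial.

Some questions remain. For polynomial-time runs on formulas of size $L$, Theorems 2 and 3 leave a gap between resolution sizes $2^{\Omega(\log^2L)}$ and $2^{O(\log^3L)}$. We have not analyzed the linear-space algorithm #DPLL-Space. Finally, our wires exploit the fact that two vertices cannot both be least. It would be interesting to know whether every short resolution refutation can be encoded for an exact cache in a similar way.

## Appendix A. Proofs

### A.1 Lemmas about the Algorithms

**Proof of Lemma 2:** Consider a named key $(X,S)$, where $X$ is the set of variables and $S$ is the set of input clauses. Let $E(X,S)$ be the clause consisting of the literals in $S$ whose variables lie outside $X$. For every key cached with value 0 we derive a subclause of $E(X,S)$, by induction on the time of caching.

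Suppose the component was split on $x$. Setting $x=0$ either falsifies a clause of $S$ or produces a component whose key $(X',S')$ is cached with value 0. The falsified clause in the first case, and $E(X',S')$ in the second, is contained in $E(X,S)\vee x$. Symmetrically, $x=1$ gives a subclause of $E(X,S)\vee\neg x$. At most one resolution step completes the induction. For a component of the input, $E(X,S)$ is empty. The same argument applies to the calls of DDP.

A call of RC-Cache$^+$ or AND/OR-Cache$^+$ concerns a fixed set $S$ of input clauses and is keyed by a context assignment $\gamma$. Any propagations on its other variables that it inherits can be repeated inside the call at polynomial cost. If the call computes 0, its branchings and propagations form a decision tree. Together with $\gamma$, each leaf falsifies a clause of $S$ or extends the context of a subcall with value 0. Resolving along the tree inductively derives a subclause of $\neg\gamma$. The outermost context is empty. □

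**Proof of Lemma 3:** (a) Consider a call that branches on $x$, with current assignment $\sigma$. All variables of $\sigma$ precede $x$, and no variable of a remaining component does. Every component removed on the way to this call is satisfiable.

Extend $\sigma$ to all variables before $x$, following satisfying assignments of the removed components and choosing other values arbitrarily. The result is a prefix $\rho$, and the remaining components are components of $\phi|_\rho$. Hence they are components of members of $\mathcal C$, of which there are at most $N|\mathcal C|$ in total.

During each branching call, one of its remaining components enters the cache for the first time. At most $N$ branching calls are open at any moment. So there are at most $N^2|\mathcal C|$ such calls.

(b) Branch on $x(\psi)$ at $\psi$. Only members of $\mathcal R$ are branched on, each at most once. □

### A.2 Properties of $\Psi_n$

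**Proof of Lemma 4:** Substitute $x_{ij}$ for every $a^t_{ij}$ and $g^t_{ij}$. For each wire variable, substitute the image of the wire's premise.

Entry clauses, links, and the exit clauses of (R1) and (R2) become clauses containing a complementary pair of literals. These have PCR derivations of constant degree. The exit clauses of (R3) and (R4) become clauses of $GOP(\Gamma)$. So a refutation of $\Psi_n$ of degree $D$ gives a refutation of $GOP(\Gamma)$ of degree $\max(D,O(1))$. Lemma 1 gives the degree bound, and the width bound follows. □

**Proof of Lemma 5:** We use induction on $t$. The case $t=1$ is vacuous.

Assume the statement for round $t$, and consider a rule of that round with owner $v_t$. Suppose the prefix assigns its wires and makes its premises true. Then all guards of round $t$ are assigned. In each wire of the rule, the entry clause makes $w_0$ true. Link $v_t$ is a plain clause, and each other link $s$ enforces its plain clause because $g^t_{v_ts}$ is true. Thus $w_t$ is true in each wire, and the exit clause can be satisfied only by the conclusion.

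Now suppose the prefix assigns $c_{v_{t+1}j}$, where $c$ is $a^{t+1}$ or $g^{t+1}$ and $j\in[t+1]\setminus\{v_{t+1}\}$. It then assigns all data variables of round $t$ and the wires of all rules with this conclusion. One of these rules has owner $v_t$ and true premises. It is of type (R1) if $v_{t+1}=v_t$, and of type (R2) or (R3) otherwise. So the literal is true.

A satisfying assignment would be a prefix. It would make all premises of the rule (R4) with owner $v_n$ true, and so it would falsify that rule's exit clause. □

**Proof of Lemma 6:** Let $N=O(n^4)$ be the number of variables, and fix a prefix $\rho$.

*Stubs.* Call a wire of round $t$ **dead** if $\rho$ assigns its premise and its owner is not $v_t$. Its **stub** consists of the variables $w_0,\dots,w_{v_t-1}$, the entry clause, and links $1,\dots,v_t-1$.

Since the premise is assigned, so are all guards of round $t$. By Lemma 5, every clause of link $v_t$ is satisfied by its guard, and the guards turn each other link into its plain clause. So after reduction by $\rho$, the stub's clauses contain only its own variables, and no other clause contains those variables.

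The assigned variables of a stub form an initial segment. A nonempty reduced stub is therefore a chain of plain clauses on $w_i,\dots,w_{v_t-1}$, with or without the unit clause $(w_i)$. There are at most $2Nn$ such formulas.

Let the **core** $K(\rho)$ be the reduction by $\rho$ of all clauses outside stubs. Then $\Psi_n|_\rho$ is the variable-disjoint union of the core and the reduced stubs.

*Counting cores.* We claim that the prefixes of any fixed length have $O(n^2)$ different cores. Divide $\pi$ into phases. Phase $t\le n$ consists of the wires of round $t-1$ and the guard and data variables of round $t$. Phase $n+1$ consists of the wires of round $n$.

Let the first unassigned variable lie in phase $t$, and let $y$ be the first unassigned guard or data variable. Record the following information, omitting any item that does not exist.

1. The leaders $v_{t-1}$ and $v_t$, and the value of $a^t_{v_t,t+1}$ if it is assigned.
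2. The set of **beaten** vertices, meaning those $s\in[t]$ for which $\rho$ makes some $g^t_{is}$ true.
3. For the rule whose wire variables are partly assigned, the last value assigned and the final values of its completed wires.
4. Which of the unit clauses $(y)$ and $(\neg y)$ arise from exit clauses.

Item 1 has $O(n)$ possibilities, because $v_t\in\{v_{t-1},t\}$. Items 3 and 4 have $O(1)$ possibilities. For item 2, the assigned guards are those of all pairs inside some $[j]$ and of some pairs $(i,j+1)$, where $j$ depends only on the length of the prefix. At most one vertex of $[j]$ is unbeaten, since of any two vertices one beats the other. No vertex beyond $j+1$ is beaten. So item 2 has at most $2(n+1)$ possibilities.

We check that the record determines the core.

- Clauses of rounds before $t-1$ are fully assigned, and hence satisfied. Clauses of rounds after $t$ are untouched.
- In round $t$, no wire variable or conclusion is assigned. The dead wires and their stubs are determined by $v_t$. A link $s$ other than the owner's reduces to its clauses with unassigned guards, together with its plain clause if $s$ is beaten. An entry clause outside the stubs either is untouched or has owner $v_t$. In the latter case the value of its premise is given by Lemma 5 and item 1.
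- In round $t-1$, all guards and premises are assigned. By Lemma 5, item 1 determines the stubs and the effect of these variables on all clauses outside the stubs. It remains to account for assigned wire variables and conclusions. A rule whose wires are all assigned contributes nothing, or contributes one of the unit clauses in item 4. At most one rule has its wires partly assigned, and item 3 determines its contribution. The other rules are not affected further.

This proves the claim. The cores and reduced stubs form a catalog of size $O(Nn^2)=O(n^6)$.

*The closed family.* Build a decision tree as follows. If some dead wire has an unassigned stub variable, query the $\pi$-first such variable. Otherwise query the $\pi$-first unassigned variable. Stop when a clause is falsified, which happens on every branch by Lemma 5.

Let $\sigma$ be the assignment at an internal node, and let $\rho$ be the longest prefix contained in it. Guard and data variables are queried only under the second alternative, so all the assigned ones belong to $\rho$. The variables of $\sigma$ outside $\rho$ are stub variables. Hence $\Psi_n|_\sigma$ is the union of $K(\rho)$ and the stubs reduced by $\sigma$.

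Wires die only when a data variable is assigned, and their stubs are then completed before anything else is queried. So all incomplete stubs come from the most recently assigned data variable. If there are any, their reductions are determined by:

- the next variable to be queried, which identifies that data variable;
- the leader of its round;
- its value; and
- the last value assigned.

This gives $O(Nn)$ possibilities. Thus only $O(N^2n^3)$ different formulas label internal nodes.

For each such formula $\psi$, let $x(\psi)$ be the variable queried at a deepest node labeled $\psi$. It occurs in $\psi$, since otherwise the children of that node would have the same label. These formulas form a closed family. □

### A.3 The Exponential Separation

**Proof of Lemma 7:** A prefix for $\phi^{(m)}$ assigns some complete blocks, which encode an assignment $\rho$, and makes an assignment $\tau$ to an initial part of the block of the next variable $x$. By (1), the reduced formula is $(\phi|_\rho)^{(m)}|_\tau$. In particular, $\rho$ is a prefix for $\phi$.

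Write $\phi|_\rho$ as a variable-disjoint union of formulas. The substitution preserves such unions. The assignment $\tau$ affects only the part $\psi$ containing $x$, if there is one, and $x$ is the first variable of $\psi$.

There are $2m-1$ assignments to initial segments of the selector bits, including the empty one. Once the address is set, the unaddressed table bits no longer occur. Assigning the addressed bit gives one of the two formulas $(\psi|_{x=b})^{(m)}$. So each $\psi$ gives rise to at most $2m+1$ formulas. Taking the parts from a catalog proves the first statement, and taking $\phi|_\rho$ as a single part proves the second.

Given a closed family, take the formulas $\psi^{(m)}|_\tau$, where $\psi$ is a member and $\tau$ assigns an initial segment of the selector bits of $x(\psi)$. Branch on the next selector bit or, if none is left, on the addressed table bit. This variable occurs in the formula, and the family is closed by (1). □

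For the lower bounds we use the following **random restriction** $\xi$. Independently in each block, choose a uniform address, set the selector bits to it, and set the unaddressed table bits uniformly. Then $\phi^{(m)}|_\xi$ is $\phi$ with its variables renamed. This way of turning width into size is standard (see Ben-Sasson, 2009, who credits Alekhnovich and Razborov).

We also need two published results. For a DNF $G$, let $c(G)$ be the least size of a set of variables that meets every term. Let $h(G)$ be the least height of a decision tree each of whose branches satisfies a term of $G$ or falsifies all of its terms.

**Lemma 8 (Segerlind, Buss, & Impagliazzo, 2004)**

(a) For every $k$ and $\delta>0$ there is $\delta'>0$ with the following property. Suppose a random partial assignment $\xi$ has $\Pr[G|_\xi\ne1]\le2^{-\delta c(G)}$ for every $k$-DNF $G$. Then $\Pr[h(G|_\xi)>2s]\le k2^{-\delta's}$ for every $k$-DNF $G$ and positive integer $s$.

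(b) Suppose a formula with clauses of width at most $H$ has a Res($k$) refutation in which every line $G$ has $h(G)\le H$. Then it has a resolution refutation of width at most $kH$.

**Lemma 9 (Garg, Göös, Kamath, & Sokolov, 2020)** There is an integer $\Delta$ with the following property. Let $\phi$ be an unsatisfiable formula on $N$ variables that requires resolution width $w$, and let $m=N^\Delta$. For each variable, give Alice an address in $[m]$ and give Bob a table of $m$ bits. Then every triangle-dag protocol that finds a clause of $\phi$ falsified by the addressed bits has size $N^{\Omega(w)}$.

We need only one property of triangle-dags, also explained by Garg et al. Under any partition of the variables, a cutting planes refutation gives a triangle-dag of the same size for finding a falsified clause.

**Proof of Theorem 1:** The formula has $O(n^5m^d)$ clauses, and it is unsatisfiable by Lemma 5 and (1). Parts (a) and (b) follow from Lemmas 3, 6 and 7.

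(c) Let $D=\Omega(n)$ be the degree required by Lemma 4. Call a monomial *large* if it contains table bits from at least $D/2$ blocks. A given table bit is assigned by $\xi$ with probability at least $1/2$, and it then sets the monomial to zero with probability at least $1/2$. So a large monomial survives with probability at most $(3/4)^{D/2}$.

After the restriction, each block contributes at most two formal variables, so every other monomial has degree less than $D$. Some large monomial must therefore survive every choice of $\xi$. Hence a PCR refutation has at least $(4/3)^{D/2}$ monomials. The same argument, with clauses and width, applies to resolution.

(d) By fixing surplus selector bits we may assume $m=2^{k+1}$. Consider a consistent term with at most $k$ literals. Suppose that in some block it has $\alpha$ selector literals and $\beta$ table literals. It allows $2^{k+1-\alpha}>\beta$ addresses, so it allows an address whose table bit it does not mention. Thus $\xi$ satisfies this part of the term with probability at least $2^{-\beta}/m$. It satisfies the whole term with probability at least $(2m)^{-k}$.

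In a $k$-DNF $G$, take a maximal set of terms no two of which touch the same block. The variables of their blocks meet every term, so the set has at least $c(G)/(k(m+k+1))$ members. These terms are satisfied independently. Hence the hypothesis of Lemma 8(a) holds with $\delta$ depending only on $k$.

Let $w=\Omega(n)$ be the width required by Lemma 4, and put $s=\lfloor(w-1)/(2k)\rfloor$. For large $n$ we have $2s\ge d$. If a refutation had fewer than $2^{\delta's}/k$ lines, some $\xi$ would give $h\le2s$ for every line. Lemma 8(b) would then give a refutation of $\Psi_n$ of width less than $w$, which is impossible.

(e) Add dummy variables so that the number $N$ of variables of $\Psi_n$ is a power of two. Choose $c_0$ so that $n^{c_0}\ge N^\Delta$. By fixing surplus selector bits we may assume $m=N^\Delta$. Give the selector bits to Alice and the table bits to Bob. A falsified clause of $\Psi_n^{(m)}$ identifies a clause of $\Psi_n$ falsified by the addressed bits. Lemmas 4 and 9 now give the bound. □

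### A.4 Simple Caching with a Static Ordering

**Proof of Theorem 2:** Let the ordering be $x_1,\dots,x_N$. Let $\mathcal L_i$ be the set of reductions of $\phi$ by prefixes of length $i$. Each member of $\mathcal L_{i+1}$ either belongs to $\mathcal L_i$ or arises from a member of $\mathcal L_i$ by assigning its first variable. By induction, the algorithm meets every member of every $\mathcal L_i$ and branches on it at the first meeting. Hence $|\mathcal L_i|\le T$. Put $\lambda=\lfloor\log T\rfloor+1$.

For a clause $C$, let $C(i,j]$ be its part on the variables $x_{i+1},\dots,x_j$. A **piece** is a single literal or a clause $C(i,j]$ with $C\in\phi$. There are at most $MN^2+2N+1$ pieces.

We describe the refutation by a game (Pudlák, 2000). The Prover holds a list of pieces, and her current assignment $\alpha$ is the minimal one that falsifies them all. She has two kinds of moves.

- She may query a variable and add the falsified literal to her list. An adversary chooses the answer, subject only to agreeing with $\alpha$.
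- She may replace her list by any list of pieces falsified by $\alpha$.

She starts with the empty list and wins when she holds a clause of $\phi$.

Suppose she has a finite winning strategy that never holds more than $q$ pieces. Label each position with the union of its pieces. This gives a refutation by resolution and weakening in which every clause is a union of at most $q$ pieces. Removing repeated clauses and weakenings gives the stated bounds. The strategy comes from the following claim.

*Claim.* Let $i<j$ and $G\in\mathcal L_i$. Let $W$ be a set of clauses that includes the empty clause. Suppose that $G|_\tau$ contains a member of $W$ for every assignment $\tau$ to $x_{i+1},\dots,x_j$ that agrees with $\alpha$. Then the Prover can keep her present pieces and acquire one more, of the form $C(i,j]$ with $C\in G$ and $C(j,N]\in W$. In doing so she holds at most $\lambda\lceil\log(j-i)\rceil+1$ extra pieces at any time.

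The theorem follows by taking $i=0$, $j=N$, $G=\phi$, and $W$ consisting of the empty clause alone.

We prove the claim by induction on $j-i$. If $j=i+1$, the Prover queries $x_j$. The answer reduces some $C\in G$ to a member of $W$, and she keeps $C(i,j]$.

Otherwise let $r=\lfloor(i+j)/2\rfloor$. The Prover works in stages, and each stage except the last adds one piece. At the start of a stage, define two sets from the current $\alpha$.

- $W'$ is the set of clauses $D$ on $x_{r+1},\dots,x_N$ such that $\alpha$ falsifies $D(r,j]$ and $D(j,N]\in W$.
- $V$ is the set of formulas $G|_\sigma$ that contain no member of $W'$, where $\sigma$ ranges over the assignments to $x_{i+1},\dots,x_r$ that agree with $\alpha$.

The empty clause is in $W'$, so $V\subseteq\mathcal L_r$. As pieces are added, $W'$ can only grow and $V$ can only shrink. Call a clause occurring in a member of $V$ *popular* if it occurs in at least half of the members, and *unpopular* otherwise.

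**Case 1.** Some $H\in V$ has only popular clauses. We have $H=G|_\sigma$ for some $\sigma$ agreeing with $\alpha$, so the hypothesis of the claim holds for $(r,j,H,W)$. By induction the Prover acquires a piece $D(r,j]$ with $D\in H$ and $D(j,N]\in W$, and she keeps it. The popular clause $D$ now belongs to $W'$. So $V$ loses at least half of its members.

**Case 2.** Every member of $V$ has an unpopular clause. This includes the case $V=\emptyset$. Let $W''$ consist of $W'$ and the unpopular clauses. The hypothesis of the claim holds for $(i,r,G,W'')$. By induction the Prover acquires a piece $C(i,r]$, where $C\in G$ and $D=C(r,N]\in W''$.

- If $D\in W'$, then all of $C(i,j]$ is now falsified and $C(j,N]\in W$. She replaces her extra pieces by $C(i,j]$ and is done.
- Otherwise $D$ is unpopular, and she keeps $C(i,r]$. From now on, $D\in G|_\sigma$ for every $\sigma$ agreeing with $\alpha$. So $V$ loses more than half of its members.

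After at most $\lambda$ pieces have been kept, $V$ is empty. Then $W''=W'$, and the next stage finishes. Each recursive call is on an interval of length at most $\lceil(j-i)/2\rceil$. The number of extra pieces is therefore at most $\lambda+\lambda(\lceil\log(j-i)\rceil-1)+1$, as claimed. □

**Proof of Theorem 3:** For infinitely many $N$ there is an unsatisfiable 3-CNF $\phi$ with $N$ variables and $O(N)$ clauses that requires resolution width $w=\Omega(N)$ (Ben-Sasson & Wigderson, 2001). Put $m=2^N$. Then $\phi^{(m)}$ has size $L=2^{\Theta(N)}$.

Under any ordering, $\phi$ has fewer than $2^{N+1}$ prefixes. By Lemma 7, the prefixes of $\phi^{(m)}$ give at most $(2m+1)2^{N+1}$ reduced formulas. With a static ordering, #DPLL-SimpleCache branches only on these, and at most once on each. So it runs in time $L^{O(1)}$.

The lower bound is a restriction argument in the style of Atserias, Lauria, and Nordström (2016). Let $E$ be a clause in a resolution refutation of $\phi^{(m)}$, and suppose it has $\nu\ge1$ table literals in some block. The probability that $\xi$ leaves one of them unassigned and satisfies none of the others is at most
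$$\frac{\nu}{m}\,2^{-(\nu-1)}\le\frac1m .$$
Blocks are independent. By a union bound over sets of $w$ blocks, $E$ survives with width at least $w$ with probability at most $2^Nm^{-w}$. Some clause must do so for every $\xi$. Hence the refutation has at least $m^w2^{-N}=2^{\Omega(N^2)}=L^{\Omega(\log L)}$ clauses. □
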